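\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\dW}{d_{W_1}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\argmin}{argmin}

\title{A short proof of the Lipschitz continuity of expected values
over moving convex supports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
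We consider the expected cost of a decision when the uncertain parameter is
uniformly distributed on a compact convex set that depends on that decision.
Cotrina, Flores, Salas and Svensson state that this cost is Lipschitz continuous
in two situations: when the set has nonempty interior and moves in a Lipschitz
way, and when it is the optimal face of a linear program whose right-hand side
is affine in the decision. We give short, self-contained proofs of both
results, based on Fubini's theorem. In the linear case we move one constraint
at a time and use induction on the ambient dimension, which avoids any local
analysis of the points where the optimal face changes dimension. We also
simplify their results on supports of constant dimension and on calmness.
Finally, we show by an example that the general Lipschitz criterion from which
the linear case was originally deduced fails as stated, so the new proof also
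closes a gap.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a stochastic program with decision-dependent uncertainty, the law of the
random parameter $y$ changes with the decision $x$. Bilevel programming
provides a natural instance. A leader who chooses $x\in X$ knows the set
$S(x)\subset\R^m$ of optimal replies of the follower, but not which of them
will be played. If she regards them all as equally likely, she is led to
\begin{equation}\label{eq:problem}
  \min_{x\in X}\ \phi(x),\qquad \phi(x):=\int\theta(x,y)\,d\iota_x(y),
\end{equation}
where $\theta$ is her cost and $\iota_x$ is the uniform distribution on $S(x)$.
The map $x\mapsto\iota_x$ is called the \emph{neutral belief} over $S$.

Models of this kind go back to Mallozzi and Morgan \cite{MM}. Salas and
Svensson \cite{SS} developed them as the Bayesian approach to bilevel games and
studied the continuity of $\phi$. Lipschitz continuity was taken up by Cotrina,
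Flores, Salas and Svensson \cite{CFSS}. They show that it can fail even if $S$
and $\theta$ are Lipschitz, and their main result is that it holds in two
cases:
\begin{enumerate}
\item[(I)] $X$ is compact and $S$ is Lipschitz, with compact convex values of
nonempty interior. Here $\iota$ is Lipschitz for the total variation distance
\cite[Theorem 4.1]{CFSS}.
\item[(II)] $S(x)=\argmin_y\{c^\top y: Ax+By\le b\}$, and the constraints
define a nonempty bounded set of pairs $(x,y)$. Here $\iota$ is Lipschitz for
the Wasserstein-1 distance \cite[Theorem 5.4]{CFSS}.
\end{enumerate}

In \cite{CFSS}, case (I) rests on the coarea formula, the monotonicity of
perimeter, Jung's theorem and a local-to-global argument in the space of convex
sets. Case (II) is harder because $\dim S(x)$ may jump. It is reached in three
stages. Supports of constant dimension are treated with Steiner points,
Lipschitz selections, moving orthonormal frames and radial functions. Jumps in
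dimension are then handled by enclosing $S(x)$ between two products of convex
sets. Finally, such products are constructed for linear programs with the help
of Hoffman's error bound and of \cite{SS}.

We prove (I) and (II) without any of these tools. For (I), we thicken a convex
set in one coordinate direction at a time (Lemma~\ref{lem:volume} and
Theorem~\ref{thm:full}). For (II), we show that the uniform distribution on a
polytope $\{y:My\le u\}$ is a Lipschitz function of $u$ (Lemma~\ref{lem:cut}
and Theorems~\ref{thm:polytope} and~\ref{thm:linear}). The idea is the
following. Push one constraint inwards by $\delta$, and let $w$ be the width of
the polytope in the direction normal to it. At most a fraction $m\delta/w$ of
the mass is cut off. The slices parallel to the constraint are polytopes in
$\R^{m-1}$ with a common constraint matrix, so by induction their uniform
distributions are within $O(w)$ of each other. Redistributing the lost mass
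therefore costs $O(\delta)$, however small $w$ is.

The five statements just cited, with the routine
Proposition~\ref{prop:expected}, make up the whole proof of (I) and (II). For
completeness we also revisit the two intermediate theorems of \cite{CFSS}. The
one on constant dimension follows from a single orthogonal projection, now with
an explicit global constant (Theorem~\ref{thm:constant}). The one on enclosing
products, \cite[Theorem 4.7]{CFSS}, asserts calmness and, on compact
quasiconvex spaces, Lipschitz continuity. We recover the first assertion in
Proposition~\ref{prop:calm}. Example~\ref{ex:counter} disproves the second,
which is the one invoked in the original proof of (II).

Our arguments have classical antecedents. The Lipschitz dependence of the
\emph{set} $\{y:My\le u\}$ on $u$ is due to Hoffman \cite{Hoffman} and to
Walkup and Wets \cite{WW}; see \cite{Difonzo} for recent work on the constants.
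We do not use it. Comparing two measures slice by slice is the principle of the
Knothe--Rosenblatt rearrangement \cite{Knothe,Rosenblatt}. Bounding the volume
of a sublevel set by inscribing a homothetic copy of the whole body is a
standard step in the analysis of cutting-plane methods
\cite[Section 2.1]{Bubeck}. Comparisons between the Hausdorff distance and the
volume of the symmetric difference are also well known \cite{SW,Groemer}; see
\cite{FKM} for their relation to the Wasserstein distance. To our knowledge,
the inductive proof of (II) is new.

Section~\ref{sec:pre} fixes the notation, and Section~\ref{sec:convex} contains
the two geometric lemmas. Section~\ref{sec:belief} derives the estimates for
the neutral belief, and Section~\ref{sec:bilevel} applies them to linear
bilevel problems. Section~\ref{sec:conclusion} collects two open questions.

\section{Preliminaries and problem formulation}\label{sec:pre}

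\subsection{Notation}

Throughout, $(X,d)$ is a metric space, $Y\subset\R^m$ is nonempty and compact,
and $\Delta:=\diam(Y)$. We denote by $d_H$ the Hausdorff distance, by
$\lambda_k$ the $k$-dimensional Hausdorff measure, and by $\omega_k$ the volume
of the Euclidean unit ball $\Ball_k$, with $\omega_0=1$. For a map $F$ between
metric spaces, $\Lip(F)$ is its least Lipschitz constant, and $\Lip(F,x)$ is
the infimum of its Lipschitz constants on balls centered at $x$.

For a nonempty compact convex set $K$, let $\mu_K$ be the restriction of
$\lambda_{\dim K}$ to $K$, normalized to have mass one, and let $\E_K$ be the
corresponding expectation. If $K$ is a point, $\mu_K$ is a Dirac mass. For
compactly supported probability measures $\mu,\nu$ on $\R^m$ we set
\[
 \dTV(\mu,\nu):=\sup_{\|f\|_\infty\le1}\int f\,d(\mu-\nu),\qquad
 \dW(\mu,\nu):=\sup_{\Lip(f)\le1}\int f\,d(\mu-\nu),
\]
where $f:\R^m\to\R$ is Borel. Real-valued Lipschitz functions extend with the
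same constant, so one may equally use test functions defined only on a set that
carries both measures.

We need two elementary inequalities. If $\mu$ and $\nu$ are carried by a common
set of diameter at most $\Delta$, subtracting a constant from $f$ gives
\begin{equation}\label{eq:WTV}
  \dW(\mu,\nu)\le\tfrac{\Delta}{2}\,\dTV(\mu,\nu)\le\Delta .
\end{equation}
If $K'\subset K$ are nonempty compact convex sets of the same dimension, then
$\mu_{K'}$ is $\mu_K$ conditioned on $K'$. Hence, for $g$ continuous on $K$ and
$\osc_Kg:=\max_Kg-\min_Kg$,
\begin{equation}\label{eq:cond}
 \bigl|\E_K[g]-\E_{K'}[g]\bigr|
 =\Bigl|\int_{K\setminus K'}\bigl(g-\E_{K'}[g]\bigr)\,d\mu_K\Bigr|
 \le\mu_K(K\setminus K')\,\osc_Kg .
\end{equation}

\subsection{From the belief to the expected value}

All set-valued maps $S:X\rightrightarrows Y$ below have nonempty compact convex
values, and their continuity properties refer to $d_H$. The neutral belief is
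$\iota_x:=\mu_{S(x)}$, and $\phi$ is given by \eqref{eq:problem}. As in
\cite[Proposition 2.3]{CFSS}, it is enough to study $\iota$.

\begin{proposition}\label{prop:expected}
Let $X$ be compact, and let $\theta:X\times Y\to\R$ be continuous with
$\theta(\cdot,y)$ $L$-Lipschitz for every $y\in Y$. Then $\phi$ is Lipschitz if
$\iota$ is Lipschitz for $\dTV$. The same holds if $\theta$ is Lipschitz and
$\iota$ is Lipschitz for $\dW$.
\end{proposition}

\begin{proof}
We have
$|\phi(x)-\phi(x')|\le L\,d(x,x')+|\int\theta(x,\cdot)\,d(\iota_x-\iota_{x'})|$.
The last term is at most $\|\theta\|_\infty\,\dTV(\iota_x,\iota_{x'})$ in the
first case, and at most $\Lip(\theta)\,\dW(\iota_x,\iota_{x'})$ in the second.
\end{proof}

\section{Two estimates for compact convex sets}\label{sec:convex}

\subsection{Thickening by segments}

The first lemma is all that case (I) requires. Put $c_0:=0$ and
\[
   c_k:=2k\,\omega_{k-1}\,(\Delta/2)^{k-1}\qquad(k\ge1).
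\]

\begin{lemma}\label{lem:volume}
Let $K,K'\subset\R^k$ be nonempty compact convex sets of diameter at most
$\Delta$. Then
\begin{equation}\label{eq:volume}
   \lambda_k(K\setminus K')\le c_k\,d_H(K,K').
\end{equation}
If both sets have nonempty interior, then
\begin{equation}\label{eq:TV}
  \dTV(\mu_K,\mu_{K'})\le
  \frac{2c_k\,d_H(K,K')}{\max\{\lambda_k(K),\lambda_k(K')\}} .
\end{equation}
\end{lemma}

\begin{proof}
The case $k=0$ is trivial. Let $\varepsilon:=d_H(K,K')$, and define $Q_0:=K'$
and $Q_i:=Q_{i-1}+[-\varepsilon,\varepsilon]e_i$ for $i=1,\dots,k$. Then
$K\subset K'+\varepsilon\Ball_k\subset Q_k$. As $Q_{i-1}$ is convex, each line
parallel to $e_i$ meets $Q_i\setminus Q_{i-1}$ in a set of length at most
$2\varepsilon$. If $\pi_i$ is the orthogonal projection onto $e_i^\perp$,
Fubini's theorem gives
\[
 \lambda_k(K\setminus K')
 =\sum_{i=1}^k\lambda_k\bigl(K\cap(Q_i\setminus Q_{i-1})\bigr)
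 \le2\varepsilon\sum_{i=1}^k\lambda_{k-1}(\pi_iK).
\]
By the isodiametric inequality \cite[Section 2.2]{EG}, a compact subset of
$\R^{k-1}$ of diameter at most $\Delta$ has volume at most
$\omega_{k-1}(\Delta/2)^{k-1}$. This proves \eqref{eq:volume}.

For \eqref{eq:TV}, assume by symmetry that $\lambda_k(K)\ge\lambda_k(K')$. The
density of $\mu_K$ exceeds that of $\mu_{K'}$ exactly on $K\setminus K'$, so
$\dTV(\mu_K,\mu_{K'})=2\lambda_k(K\setminus K')/\lambda_k(K)$.
\end{proof}

The isodiametric inequality only affects the value of $c_k$. The obvious bound
$\lambda_{k-1}(\pi_iK)\le\Delta^{k-1}$ would suffice everywhere below, except
for the comparison of constants in Remark~\ref{rem:constant}.

\subsection{Cutting by a half-space}

The second lemma is the induction step for case (II). The set $K$ in it may
have any dimension, and the cut may lower that dimension.

\begin{lemma}\label{lem:cut}
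Let $K\subset\R^m$ be nonempty, compact and convex, let $[t_0,t_1]$ be the
range of the coordinate $y_m$ on $K$, and let $K_t:=K\cap\{y_m=t\}$. Suppose
that $t\mapsto\mu_{K_t}$ is $L$-Lipschitz for $\dW$ on $[t_0,t_1]$. Then, for
$s\in[t_0,t_1]$ and $K':=K\cap\{y_m\le s\}$,
\[
   \dW(\mu_K,\mu_{K'})\le mL\,(t_1-s).
\]
\end{lemma}

\begin{proof}
We may assume that $w:=t_1-t_0>0$. Let $f$ be $1$-Lipschitz, and let
$g(y):=\E_{K_{y_m}}[f]$ be its average over the slice through $y\in K$. By
hypothesis, $g$ is continuous and $\osc_Kg\le Lw$. The slices $K_t$ with
$t_0<t<t_1$ have dimension $\dim K-1$, so Fubini's theorem in $\aff K$ gives
\[
   \E_K[f]=\E_K[g],\qquad \E_{K'}[f]=\E_{K'}[g].
\]
(When $s=t_0$, the second identity is just the definition of $g$.) It remains
to bound $|\E_K[g]-\E_{K'}[g]|$.

If $s=t_0$, this is at most $\osc_Kg\le Lw=L(t_1-s)$. If $s>t_0$, a homothety
with center in $K_{t_0}$ and ratio $\rho:=(s-t_0)/w\in(0,1]$ maps $K$ into
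$K'$. Thus $\dim K'=\dim K$ and $\mu_K(K')\ge\rho^m\ge1-m(1-\rho)$. By
\eqref{eq:cond},
\[
  \bigl|\E_K[g]-\E_{K'}[g]\bigr|\le m(1-\rho)\,Lw=mL\,(t_1-s).\qedhere
\]
\end{proof}

\section{Lipschitz estimates for the neutral belief}\label{sec:belief}

We treat in turn supports of full, constant and variable dimension. A reader
interested only in case (II) can go directly to Theorem~\ref{thm:polytope}.

\subsection{Supports of full dimension}

\begin{theorem}\label{thm:full}
Suppose that every value of $S:X\rightrightarrows Y$ has nonempty interior.
With respect to $\dTV$, the belief $\iota$ is continuous whenever $S$ is
continuous, and locally Lipschitz whenever $S$ is Lipschitz. In the latter case
\[
  \Lip(\iota,x)\le\frac{2c_m\Lip(S,x)}{\lambda_m(S(x))}\qquad(x\in X),
\]
and, if $X$ is also compact,
\[
  \Lip(\iota)\le\frac{2c_m\Lip(S)}{\min_{x\in X}\lambda_m(S(x))}<\infty .
\]
\end{theorem}

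\begin{proof}
If $S$ is continuous, the positive function $x\mapsto\lambda_m(S(x))$ is
continuous by \eqref{eq:volume}. Each assertion now follows from \eqref{eq:TV}
with $K=S(x)$ and $K'=S(x')$.
\end{proof}

Together with Proposition~\ref{prop:expected}, this proves (I).

\begin{remark}\label{rem:constant}
In \cite[Theorem 4.1]{CFSS} the same bounds appear with $c_m$ replaced by
$L_{Y,m}=2m\,\omega_m(\Delta/(2r))^{m-1}$, where $r=\sqrt{(m+1)/(2m)}$. We have
$c_m\le L_{Y,m}$ because $\omega_{m-1}r^{m-1}\le\omega_m$. The last inequality
is clear for $m=1$. For $m\ge2$ it holds since $r^2\le3/4$, so that $\Ball_m$
contains the cylinder $r\Ball_{m-1}\times[-\frac12,\frac12]$.
\end{remark}

\subsection{Supports of constant dimension}

Two sets of the same dimension can be compared by projecting one of them onto
the affine hull of the other.

\begin{theorem}\label{thm:constant}
Let $K,K'\subset Y$ be compact convex sets of dimension $k$, and let
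$\varepsilon:=d_H(K,K')$. Then
\begin{equation}\label{eq:constant}
 |\lambda_k(K)-\lambda_k(K')|\le c_k\varepsilon,\qquad
 \dW(\mu_K,\mu_{K'})\le\Bigl(1+\frac{\Delta c_k}{\lambda_k(K)}\Bigr)\varepsilon .
\end{equation}
Consequently, if $S$ is Lipschitz and all its values have dimension $k$, then
$\iota$ is locally Lipschitz for $\dW$, with
\[
 \Lip(\iota,x)\le\Bigl(1+\frac{\Delta c_k}{\lambda_k(S(x))}\Bigr)\Lip(S).
\]
If $X$ is compact, the maximum of the right-hand side over $X$ is a global
Lipschitz constant for $\iota$.
\end{theorem}

\begin{proof}
Let $\pi$ be the orthogonal projection onto $\aff K$. It is $1$-Lipschitz and
fixes $K$, so $d_H(K,\pi K')\le\varepsilon$, and $K\cup\pi K'\subset\pi Y$ has
diameter at most $\Delta$. Applying \eqref{eq:volume} in $\aff K$, we get
\[
   \lambda_k(K)-c_k\varepsilon\le\lambda_k(\pi K')\le\lambda_k(K').
\]
By symmetry this proves the first bound in \eqref{eq:constant}. If
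$\dim\pi K'<k$, it also gives $\lambda_k(K)\le c_k\varepsilon$, and the second
bound follows from $\dW\le\Delta$. Otherwise $\pi$ is an affine bijection from
$\aff K'$ onto $\aff K$, so it sends $\mu_{K'}$ to $\mu_{\pi K'}$. It moves each
point of $K'$ by at most $\varepsilon$, whence
$\dW(\mu_{K'},\mu_{\pi K'})\le\varepsilon$. By \eqref{eq:WTV} and
\eqref{eq:TV}, $\dW(\mu_{\pi K'},\mu_K)\le\Delta c_k\varepsilon/\lambda_k(K)$.
Adding these proves \eqref{eq:constant}. The assertions on $\iota$ follow,
since $x\mapsto\lambda_k(S(x))$ is positive and continuous.
\end{proof}

As $\lambda_k(S(x))\le\Delta^k$, this implies the bound $C/\lambda_k(S(x))^2$
of \cite[Theorem 4.5]{CFSS}.

\subsection{Supports of variable dimension}

The next theorem is the core of case (II). Its proof uses only
Lemma~\ref{lem:cut}.

\begin{theorem}\label{thm:polytope}
Let $M\in\R^{p\times m}$ be such that $My\le0$ only for $y=0$, so that all the
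sets $P(u):=\{y\in\R^m:My\le u\}$ are compact. There is a constant $C(M)$ such
that
\[
   \dW\bigl(\mu_{P(u)},\mu_{P(u')}\bigr)\le C(M)\,\|u-u'\|_1
\]
whenever $P(u)$ and $P(u')$ are nonempty.
\end{theorem}

\begin{proof}
We use induction on $m$. For $m=0$ the space is a single point and there is
nothing to prove. Let $m\ge1$.

From each of $u$ and $u'$ we can reach their componentwise maximum by raising
one coordinate at a time. The polytopes stay nonempty along the way, and the
increments add up to $\|u-u'\|_1$. It is therefore enough to find, for each
$i$, a constant $C_i$ depending only on $M$ such that
\[
  \dW(\mu_K,\mu_{K'})\le C_i\,\delta
  \quad\text{whenever }\delta>0,\ K=P(u),\ K'=P(u-\delta e_i)\ne\emptyset .
\]

If the $i$th row of $M$ is zero, then $K'=K$. Otherwise, after an orthogonal
change of coordinates that depends only on this row, the $i$th constraint of
$K$ reads $\alpha y_m\le u_i$ with $\alpha>0$. Write $M=[\,N\ \ q\,]$, where
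$q$ is the last column. In the notation of Lemma~\ref{lem:cut}, the slices of
$K$ are
\[
   K_t=\{z\in\R^{m-1}:Nz\le u-tq\}\times\{t\},\qquad t\in[t_0,t_1].
\]
If $Nz\le0$ then $M(z,0)\le0$, so $z=0$. Thus the induction hypothesis applies
to $N$. Adding the cost $|t-t'|$ of a translation in the last coordinate, we
see that $t\mapsto\mu_{K_t}$ is Lipschitz for $\dW$ with constant
$L:=1+C(N)\|q\|_1$, which does not depend on $u$.

Now $K'=K\cap\{y_m\le s\}$ with $s:=(u_i-\delta)/\alpha$. We have $s\ge t_0$
because $K'\neq\emptyset$, and $t_1-s\le\delta/\alpha$ because
$\alpha t_1\le u_i$. If $s\ge t_1$, then $K'=K$. If not, Lemma~\ref{lem:cut}
gives the required bound with $C_i:=mL/\alpha$.
\end{proof}

The rest of this subsection is not needed for (I) or (II). It concerns the
criterion of \cite[Theorem 4.7]{CFSS} for supports that need not be polyhedral.
We write $V(K):=\spn(K-K)$.

\begin{proposition}\label{prop:calm}
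Let $\bar x\in X$, $k:=\dim S(\bar x)$ and $L>0$. Suppose that for every $x$
near $\bar x$ there are nonempty compact convex sets $T_0,T_1\subset Y$ and
$R_0,R_1\subset\R^m$ such that, with $\ell:=\dim S(x)$,
$\eta:=L\,d(x,\bar x)$ and $j=0,1$,
\begin{enumerate}
\item[(i)] $T_0+R_0\subset S(x)\subset T_1+R_1$;
\item[(ii)] $\dim T_j=k$ and $R_j\subset V(T_j)^\perp\cap V(S(x))$;
\item[(iii)] $d_H(T_j,S(\bar x))\le\eta$ and $R_j\subset\eta\Ball_m$;
\item[(iv)] the ratio
$h:=\dfrac{\lambda_k(T_1)\lambda_{\ell-k}(R_1)}
          {\lambda_k(T_0)\lambda_{\ell-k}(R_0)}$
is well defined and at most $1+\eta$.
\end{enumerate}
Then $\iota$ is calm at $\bar x$ for $\dW$, that is,
$\dW(\iota_x,\iota_{\bar x})=O(d(x,\bar x))$ as $x\to\bar x$.
\end{proposition}

\begin{proof}
Let $Q:=T_1+R_1$ and let $\pi$ be the orthogonal projection onto $\aff T_1$. We
first check that $\dim Q=\ell$ when $\eta$ is small. By (i) and (iii), each
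point of $T_1$ is within $3\eta$ of $S(x)$, and hence of $\pi S(x)\subset T_1$.
By \eqref{eq:volume} and \eqref{eq:constant},
\[
 \lambda_k(\pi S(x))\ge\lambda_k(T_1)-3c_k\eta
 \ge\lambda_k(S(\bar x))-4c_k\eta>0 .
\]
So the linear part of $\pi$ has rank $k$ on $V(S(x))$, and by (ii) its kernel
there contains $V(R_1)$. Thus $\ell\ge k+\dim R_1=\dim Q\ge\ell$.

The sums in (i) are orthogonal, so (iv) gives $\mu_Q(S(x))\ge1/h\ge1-\eta$. By
\eqref{eq:cond}, $\dW(\iota_x,\mu_Q)\le\eta\diam Q\le\eta(\Delta+2\eta)$. Next,
$\pi$ sends $\mu_Q$ to $\mu_{T_1}$ and moves points of $Q$ by at most $\eta$,
so $\dW(\mu_Q,\mu_{T_1})\le\eta$. Finally, \eqref{eq:constant} applies to
$S(\bar x)$ and $T_1$. Altogether,
\begin{equation}\label{eq:calm}
 \dW(\iota_x,\iota_{\bar x})\le
 \Bigl(2+\Delta+2\eta+\frac{\Delta c_k}{\lambda_k(S(\bar x))}\Bigr)\eta ,
\end{equation}
which proves the claim.
\end{proof}

In \cite[Theorem 4.7]{CFSS}, (i) and (ii) are assumed near every $\bar x$. In
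addition, $T_j$, $R_j$ and $h$ are assumed to be $L$-Lipschitz functions of
$x$, with values $S(\bar x)$, $\{0\}$ and $1$ at $\bar x$, and with the same
$L$ for all $\bar x$. This implies (iii) and (iv), so
Proposition~\ref{prop:calm} gives the calmness asserted there. That theorem
further asserts that $\iota$ is Lipschitz when $X$ is compact and quasiconvex,
for instance a compact interval. However, the calmness bound in \cite{CFSS},
like \eqref{eq:calm}, involves $1/\lambda_k(S(\bar x))$ and need not be uniform
in $\bar x$. The conclusion can indeed fail.

\begin{example}\label{ex:counter}
Let $X=[0,\frac12]$ and $Y=[0,1]^2$. Put $a(x):=x\sin^2(1/x)$, $a(0):=0$, and
\[
  S(x):=\bigl\{y\in\R^2:\ 0\le y_1\le1,\ \ 0\le y_2\le x+x\,a(x)\,y_1\bigr\}.
\]
Since $|(xa(x))'|\le2$, the map $S$ is $3$-Lipschitz. The hypotheses just
described hold with $L=3$. At $\bar x>0$, take $T_0=T_1=S$ and
$R_0=R_1=\{0\}$, so that $h=1$ near $\bar x$. At $\bar x=0$, take
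\[
 T_0(x)=T_1(x)=S(0),\quad R_0(x)=\{0\}\times[0,x],\quad
 R_1(x)=\{0\}\times[0,x+x^2],
\]
so that $h(x)=1+x$. For the cost $\theta(x,y)=y_1$ we find
\[
  \phi(x)=\frac{1/2+a(x)/3}{1+a(x)/2}=\frac12+\frac{a(x)}{12+6a(x)} .
\]
Let $x_n:=1/(n\pi)$ and $x_n':=1/(n\pi+\pi/2)$. Then $a(x_n)=0$ and
$a(x_n')=x_n'$, so $\phi(x_n')-\phi(x_n)\ge x_n'/15$, whereas
$x_n-x_n'=x_n'/(2n)$. Hence $\phi$ is not Lipschitz, and $\iota$ is not
Lipschitz for $\dW$.
\end{example}

\section{Application to linear bilevel programming}\label{sec:bilevel}

To obtain (II) from Theorem~\ref{thm:polytope}, we write optimality as one more
linear constraint, as is also done in \cite{CFSS}.

\begin{theorem}\label{thm:linear}
Let the polyhedron $\{(x,y)\in\R^n\times\R^m:Ax+By\le b\}$ be nonempty and
bounded, and let $X$ and $Y$ be its projections onto $\R^n$ and $\R^m$. For any
$c\in\R^m$, the neutral belief over
\[
   S(x):=\argmin_y\{c^\top y:Ax+By\le b\}
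\]
is Lipschitz on $X$ for $\dW$.
\end{theorem}

\begin{proof}
Let $v(x)$ be the optimal value, which is finite and attained for $x\in X$. The
epigraph of $v$ is a projection of the polyhedron
$\{(x,y,r):Ax+By\le b,\ c^\top y\le r\}$, so it is a polyhedron. Hence $v$ is,
on $X$, a maximum of finitely many affine functions, and in particular it is
Lipschitz. We have $S(x)=\{y:My\le u(x)\}$, where
\[
  M:=\begin{bmatrix}B\\ c^\top\end{bmatrix},\qquad
  u(x):=\begin{bmatrix}b-Ax\\ v(x)\end{bmatrix}.
\]
The map $u$ is Lipschitz on $X$, and by the boundedness assumption $By\le0$
holds only for $y=0$. Theorem~\ref{thm:polytope} now gives the result.
\end{proof}

Since $X$ is compact, Proposition~\ref{prop:expected} completes the proof of
(II).

\begin{corollary}\label{cor:linear}
In the setting of Theorem~\ref{thm:linear}, the expected cost $\phi$ is
Lipschitz on $X$ for every Lipschitz function $\theta:X\times Y\to\R$, and in
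particular for every linear cost of the leader.
\end{corollary}

\section{Conclusion and open questions}\label{sec:conclusion}

Both main results of \cite{CFSS} follow from Fubini's theorem, applied along
lines in the full-dimensional case and along hyperplanes in the linear case.
The induction works for polytopes because the family obtained by slicing is
again given by a fixed matrix and a moving right-hand side.

We leave two questions open. First, our constant $C(M)$ picks up a factor at
each level of the induction, and we do not claim that it is sharp. Can it be
bounded by the Hoffman constant of $M$ times a polynomial in the size of $M$?
Second, in view of Example~\ref{ex:counter}, which verifiable conditions make
the neutral belief Lipschitz for nonpolyhedral supports of variable dimension?

\end{document}
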